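\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.5cm]{geometry}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\ma}{{\mathfrak a}}
\newcommand{\mb}{{\mathfrak b}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Dimension-free deviations of the empirical Wasserstein distance under moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_n$ be the empirical measure of an i.i.d.\ sample with law $\mu$ on $\R^d$, or on any separable Banach space. We bound, from above and from below, the probability that $W_p^p(\mu_n,\mu)$ deviates from its mean. The main term is the probability that a single observation is large, with constant one, and the dimension plays no role. Under a weak moment of order $rp$ with $r>2$, we also identify the constant in the Gaussian term. When $\mu$ is regularly varying with index $rp$, $r\in(1,2)$, we prove that the centered cost has a non-Gaussian limit law, for every $p\ge1$ and in every dimension, even when the mean is of larger order than the fluctuations.
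\end{abstract}

\section{Introduction and notations}

Fix $p\ge1$ and a separable Banach space $(\B,|\cdot|)$. The main example is $\R^d$ with the Euclidean norm, but every Polish metric space embeds isometrically in such a space. Let $X,X_1,X_2,\dots$ be i.i.d.\ $\B$-valued random variables with law $\mu\neq\delta_0$, and set
$$
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\,,\qquad \xi=|X|^p\,,\qquad \xi_i=|X_i|^p\,,\qquad G(t)=\P(\xi>t)\,.
$$
We always assume that $\E(\xi)<\infty$. For $r>1$, the strong and weak moments of order $rp$ are
$$
\|X\|_{rp}^{rp}=\E(\xi^r)\qquad\text{and}\qquad \|X\|_{rp,w}^{rp}=\sup_{t>0}t^rG(t)\,.
$$
Let $c(x,y)=|x-y|^p$. If $\ma$ and $\mb$ are finite measures with the same mass, $\T(\ma,\mb)$ denotes the infimum of $\int c\,d\pi$ over the measures $\pi$ with marginals $\ma$ and $\mb$. For probability measures, $W_p^p=\T$. Our objects of study are
$$
T_n=nW_p^p(\mu_n,\mu)\qquad\text{and}\qquad S_n=T_n-\E(T_n)\,.
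$$
The sequence $T_n/n$ is uniformly integrable and tends to $0$ almost surely, so that $\E(T_n)=o(n)$.

Building on Fournier and Guillin \cite{FG}, Dedecker and Merlev\`ede (\cite{DM}, Theorem 2.1) proved that, on $\R^d$ and for $r\in(1,2)$,
\begin{equation}\label{DMbound}
\P\big(W_p^p(\mu_n,\mu)>x\big)\le C_{d,p,r}\,\frac{\|X\|_{rp,w}^{rp}}{x^r}\times
\begin{cases} n^{-(r-1)}&\text{if } p>d(r-1)/r\\ n^{-rp/d}&\text{if } p<d(r-1)/r\,,\end{cases}
\end{equation}
with two additional logarithmic factors if $p=d(r-1)/r$. They also gave a Fuk--Nagaev inequality for $r>2$. The best results of this kind that we know of are due to Dedecker, Fischer and Michel \cite{DFM}. They replace $d$ by the covering dimension of the support, and sharpen the second line of \eqref{DMbound}. In particular, when this dimension is finite and apart from at most two values of $r$, they obtain
\begin{equation}\label{DFMbound}
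\limsup_{n\to\infty}n^{r-1}\,\P\big(W_p^p(\mu_n,\mu)>x\big)\le C\,\frac{\|X\|_{rp,w}^{rp}}{x^r}\,.
\end{equation}

These papers bound $W_p^p$ by a sum over nested partitions. That step loses a multiplicative constant, and so it gives no information on deviations smaller than the mean. In large dimension, however, the fluctuations are much smaller than the mean. We work directly with $S_n$ and use no partition. We obtain three main results, none of which involves the dimension.
\begin{itemize}
\item Up to second order terms, $\P(S_n>x)$ lies between $nG((1+\eta)x)$ and $nG((1-\eta)x)$ (Theorem \ref{main}). This implies \eqref{DMbound}, and its first line holds in all dimensions after centering.
\item For $r>2$, a Fuk--Nagaev inequality holds for $S_n$, with the same main term and an optimal variance in the Gaussian term (Theorem \ref{FN}). Together, the two theorems turn \eqref{DFMbound} into an identity, valid for all $r>1$ and without any condition on the support.
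\item For regularly varying $\mu$ and $r\in(1,2)$, the suitably normalized sequence $S_n$ converges in distribution (Theorem \ref{limit}). The limit is a renormalized transport cost between a Poisson process and its intensity.
\end{itemize}

Several facts about $S_n$ were already known. For bounded supports, Weed and Bach \cite{WB} proved a sub-Gaussian bound. Under a moment of order $2p$, del Barrio and Loubes \cite{dBL} and del Barrio, Gonz\'alez-Sanz and Loubes \cite{dBGL} used the Efron--Stein inequality to show that $\Var(T_n)=O(n)$; their way of replacing one observation is our starting point. For $p=1$, $T_n$ is the norm of a sum of independent vectors, and dimension-free inequalities are available from probability in Banach spaces (see \cite{dA81,PS,EL}). There is no such representation for $p>1$. The model for our statements is the theory of large deviations of real sums, surveyed by Nagaev \cite{N}.

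Section \ref{sec:dev} contains the deviation inequalities. Section \ref{sec:LMD} gives exact asymptotics for large and moderate deviations, followed by the limit theorem. Moment bounds are stated in Section \ref{sec:mom}, and all theorems and corollaries are proved in Section \ref{sec:proofs}.

We write $a\ll b$ when $a\le Cb$ for a constant $C$ which depends only on $p$ and on the fixed parameters $r,\eta,k$. Unless we say otherwise, $C$ does not depend on $n$, $x$, $\mu$ or $\B$.

\section{Deviation inequalities under weak moment conditions}\label{sec:dev}

The error terms will be expressed with the quantity
$$
w_n(x)=n\,\E\left(\min\Big\{\frac{\xi}{x},\frac{\xi^2}{x^2}\Big\}\right)=\frac{2n}{x^2}\int_0^x tG(t)\,dt+\frac nx\int_x^\infty G(t)\,dt\,.
$$
Our first result needs no assumption beyond $\E(\xi)<\infty$.

\begin{Theorem}\label{main}
Let $\eta\in(0,1)$ and let $k\ge2$ be an integer. There is a constant $C$, depending only on $p,\eta,k$, such that for all $n\ge1$ and $x>0$,
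\begin{align}
\P(|S_n|>x)&\le nG((1-\eta)x)+Cw_n(x)^2\,,\label{up}\\
\P(S_n>x)&\ge (1-Cw_n(x))\,nG((1+\eta)x)\,.\label{low}
\end{align}
Moreover,
\begin{equation}\label{powerk}
\P(S_n<-x)\le Cw_n(x)^k\qquad\text{and}\qquad \P(|S_n|>x)\le nG(x/C)+Cw_n(x)^k\,.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{weak}
If $\|X\|_{rp,w}<\infty$ with $r\in(1,2)$, then for all $n\geq 1$ and $x>0$,
$$
\P\Big(\big|W_p^p(\mu_n,\mu)-\E (W_p^p(\mu_n,\mu))\big|>x\Big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}\,.
$$
\end{Corollary}

\begin{Remark}
To compare with \eqref{DMbound}, set $m_n=\E (W_p^p(\mu_n,\mu))$. Corollary \ref{weak} gives
\begin{equation}\label{uncentered}
\P\big(W_p^p(\mu_n,\mu)>x\big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}+\one_{x\le2m_n}\,.
\end{equation}
Take $\B=\R^d$ and, by homogeneity, $\|X\|_{rp,w}=1$. Up to constants depending on $d,p,r$, the mean $m_n$ is at most $n^{-(r-1)/r}$ if $p>d(r-1)/r$, and at most $n^{-p/d}$ if $p<d(r-1)/r$ (\cite{DM}, Section 5.1). If $p=d(r-1)/r$, then $p<d/2$, and the first step of the proof of Theorem 1 in \cite{FG} bounds $m_n$ by a multiple of
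$$
\sum_{j\ge0}2^{pj}\sum_{\ell\ge0}2^{-p\ell}\min\Big\{2^{-rpj},\Big(\frac{2^{d\ell-rpj}}{n}\Big)^{1/2}\Big\}\le C\sum_{j\ge0}\min\big\{2^{-(r-1)pj},n^{-p/d}\big\}\le C'\,\frac{\log (n+1)}{n^{p/d}}\,.
$$
Bounding the indicator in \eqref{uncentered} by $(2m_n/x)^r$, we recover the three cases of Theorem 2.1 in \cite{DM}, the critical one without its second logarithmic factor. The distinction between small and large dimension is thus entirely due to the mean.
\end{Remark}

\begin{Remark}
It is asked in \cite{DM} whether $d$ can be replaced there by any $d'\in(d_p^*(\mu),d]$, where $d_p^*$ is the upper Wasserstein dimension of \cite{WB}. For the fluctuations, Corollary \ref{weak} gives more than this. For the mean, and hence for \eqref{DMbound}, the answer is negative.

Take $p=1$, $d=6$, $\Gamma_k=\{4^k+2^kj:1\le j\le2^k\}^6$ for $k\ge1$, and give the mass $7\cdot512^{-k}$ to each point of $\Gamma_k$. Then $\mu(\Gamma_k)=7\cdot 8^{-k}$ and $\|X\|_{3/2,w}<\infty$. A mass at least $1-\varepsilon^2$ is carried by $O(\varepsilon^{-4})$ points, so that $d_1^*(\mu)\le4$ by Definition 4 in \cite{WB}. A point of $\Gamma_k$ is at distance at least $2^k$ from the rest of the support. For $n=512^k$, it is missed by the sample with probability $(1-7/n)^n$. Therefore $m_n\ge7(1-7/n)^n\,n^{-2/9}$. But \eqref{DMbound} with $r=3/2$ and $d'\in(4,9/2)$ would give $m_n=O(n^{-1/d'})=o(n^{-2/9})$.
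\end{Remark}

We turn to the case $r>2$. Let $\mathcal F$ be the class of real functions $f$ on the support of $\mu$ such that $|f(x)-f(y)|\le|x-y|^p$, and define
$$
\sigma^2=\sup_{f\in\mathcal F}\Var (f(X))\,.
$$
This is finite if $\E(\xi^2)<\infty$. If $p>1$ and the support is convex, then $\mathcal F$ contains only constants and $\sigma=0$.

\begin{Theorem}\label{FN}
Assume that $\|X\|_{rp,w}<\infty$ with $r>2$, and let $\eta\in(0,1)$ and $v>\sigma^2$. There is a constant $C$, depending on $p,r,\eta,v$ and $\mu$, such that for all $n\ge1$ and $x>0$,
$$
\P(|S_n|>x)\le nG((1-\eta)x)+2\exp\Big(-\frac{x^2}{2nv}\Big)+Cw_n(x)\,nG(x/C)+C\left(\frac{n\|X\|_{rp,w}^{rp}}{x^r}\right)^2 .
$$
For $v=4^{p+1}\E(\xi^2)$, one can take $C$ depending only on $p,r,\eta$.
\end{Theorem}

\begin{Remark}
Note that $w_n(x)\le n\E(\xi^2)/x^2$. Hence the last assertion implies
$$
\P\Big(\big|W_p^p(\mu_n,\mu)-\E (W_p^p(\mu_n,\mu))\big|>x\Big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}+\exp\left(-\frac{nx^2}{2^{2p+3}\|X\|_{2p}^{2p}}\right).
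$$
In place of this Gaussian term, the uncentered inequalities of \cite{DM,DFM} contain an exponential term which depends on the dimension, and a second polynomial term.
\end{Remark}

\begin{Remark}\label{optimal}
For every $\mu$ such that $\E(T_n)=O(\sqrt n)$, Theorem \ref{FN} is false with $v<\sigma^2$. By \cite{FG}, this applies to all the measures of the theorem when $\B=\R^d$ and $p>d/2$. Indeed, $T_n\ge\sum_{i=1}^n(f(X_i)-\E (f(X)))$ for all $f\in\mathcal F$. The moderate deviation lower bound for real i.i.d.\ variables with finite variance (see \cite{dA83}) then shows that, if $\sigma>0$,
\begin{equation}\label{MDlow}
\liminf_{n\to\infty}\frac{n}{x_n^2}\log\P(S_n>x_n)\ge-\frac1{2\sigma^2}\quad\text{whenever}\quad \sqrt n+\E(T_n)=o(x_n)\,,\ \ x_n=o(n)\,.
\end{equation}
It remains to take $x_n^2=o(n\log n)$, which makes the polynomial terms negligible.
\end{Remark}

\section{Large and moderate deviations}\label{sec:LMD}

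\subsection{Weak moments}

\begin{Corollary}\label{moderate}
Assume that $\|X\|_{rp,w}<\infty$ with $r>1$, and let $\max\{1/r,1/2\}<\alpha\le1$. For all $x>0$,
$$
\limsup_{n\to\infty}n^{\alpha r-1}\,\P\Big(W_p^p(\mu_n,\mu)-\E (W_p^p(\mu_n,\mu))>\frac{x}{n^{1-\alpha}}\Big)=\frac1{x^r}\limsup_{t\to\infty}t^rG(t)\,,
$$
and the same identity holds with $\liminf$ on both sides. The centering can be dropped if $\E(T_n)=o(n^\alpha)$, hence always if $\alpha=1$.
\end{Corollary}

\begin{Remark}
The corresponding results of \cite{DM,DFM} are upper bounds with unspecified constants. They require $\alpha\ge(d-p)/d$, where $d$ is the ambient or the covering dimension. In \cite{DFM}, a stronger moment condition is imposed for $r=2$, and for $r=d/(d-p)$ when $d>2p$. These two values are not exceptional here.
\end{Remark}

\subsection{Regularly varying tails}

\begin{Corollary}\label{precise}
Assume that $G$ is regularly varying with index $-r$. Then
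$$
\lim_{n\to\infty}\ \sup_{x\ge x_n}\left|\frac{\P(S_n>x)}{nG(x)}-1\right|=0
$$
in each of the following cases:
\begin{itemize}
\item $r\in(1,2)$ and $nG(x_n)\to0$;
\item $r>2$ and $x_n=t\sqrt{n\log n}$, with $t>\sigma\sqrt{r-2}$.
\end{itemize}
If $r>2$, $0<t<\sigma\sqrt{r-2}$ and $\E(T_n)=o(\sqrt{n\log n})$, the ratio at $x=t\sqrt{n\log n}$ tends to infinity.
\end{Corollary}

For $r\in(1,2)$, it remains to describe the scale at which $nG(x)$ is of order one. It corresponds to the endpoint $\alpha=1/r$ in Corollary \ref{moderate}. At this scale the directions of the large observations matter, and we assume that $\mu$ itself is regularly varying (see \cite{HL}):

\medskip
\noindent{\bf (RV)} There are $b_n\to\infty$ and a measure $\nu$ on $\B\setminus\{0\}$, with $\nu(|y|>t)=t^{-rp}$ for all $t>0$, such that $n\E (f(X/b_n))\to\int f\,d\nu$ for every bounded continuous $f$ vanishing near $0$.
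\medskip

For finite measures $\ma,\mb$ on $\B\setminus\{0\}$, whose masses may differ, let
$$
\T_0(\ma,\mb)=\T\big(\ma+\mb(\B)\delta_0\,,\ \mb+\ma(\B)\delta_0\big)\,.
$$
This is the transport cost when the origin is a reservoir of mass, as the boundary is in Figalli and Gigli \cite{FiGi}. Let $\Pi$ be a Poisson random measure with intensity $\nu$. Denote by $\Pi^\varepsilon$ and $\nu^\varepsilon$ the restrictions of $\Pi$ and $\nu$ to $\{|y|>\varepsilon\}$, and set
$$
Z_\varepsilon=\T_0(\Pi^\varepsilon,\nu^\varepsilon)-\E\big(\T_0(\Pi^\varepsilon,\nu^\varepsilon)\big)\,.
$$

\begin{Theorem}\label{limit}
Assume {\rm (RV)} with $r\in(1,2)$. Then $Z_\varepsilon$ converges in ${\mathbb L}^1$, as $\varepsilon\to0$, to a random variable $Z$, and
$$
\frac{n}{b_n^p}\Big(W_p^p(\mu_n,\mu)-\E (W_p^p(\mu_n,\mu))\Big)\longrightarrow Z\quad\text{in distribution.}
$$
As $t\to\infty$, $\P(Z>t)\sim t^{-r}$ and $\P(Z<-t)=O(t^{-k})$ for every $k$.
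\end{Theorem}

\begin{Remark}
Let $\mu$ have a density proportional to $(1+|y|)^{-d-rp}$ on $\R^d$, with $p<d(r-1)/r$. The mean of $W_p^p(\mu_n,\mu)$ is of order $n^{-p/d}$, while by Theorem \ref{limit} the fluctuations have the smaller exact order $n^{-(r-1)/r}$. Most of the cost then comes from observations of norm $o(b_n)$, which cannot be discarded by the triangle inequality. The main point of the proof is that their positions have almost no influence on the cost of moving a large observation (Lemma \ref{local}).

If instead $p>d(r-1)/r$, then $\E(T_n)=O(b_n^p)$ and $Z$ is bounded from below. So $Z$ is not a stable random variable in general.
\end{Remark}

\begin{Remark}
On the real line, limit laws under heavy tails were obtained from the explicit formulas for $W_p$, in \cite{dBGM} for $p=1$ and in \cite{dBGU} for $p=2$. For the uniform law on the flat torus, the fluctuations of $W_2^2(\mu_n,\mu)$ are studied in \cite{FM,F}; they are of a different nature. The tails of optimal plans between two fixed regularly varying measures are studied in \cite{dVS}. We do not address limit laws for $r\ge2$.
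\end{Remark}

\section{Moment inequalities}\label{sec:mom}

The inequalities of von Bahr--Esseen and Rosenthal hold for $S_n$ in the same form as for real sums. For $p=1$ this follows from de Acosta \cite{dA81}.

\begin{Corollary}\label{moments}
If $\|X\|_{rp}<\infty$ with $r>1$, then
$$
\big\|W_p^p(\mu_n,\mu)-\E (W_p^p(\mu_n,\mu))\big\|_r^r\ll\frac{\|X\|_{rp}^{rp}}{n^{r-1}}+\frac{\|X\|_{2p}^{rp}}{n^{r/2}}\,\one_{r>2}\,.
$$
\end{Corollary}

\begin{Remark}
Let $\B=\R^d$, $p>d/2$, $r>2$ and $I=\int_0^\infty\sqrt{G(t)}\,dt$. We have $\E(\xi^2)\le2I^2$, and $\E(T_n)\le C_{d,p}I\sqrt n$ by Section 5.1 of \cite{DM}. Hence
$$
\|W_p^p(\mu_n,\mu)\|_r^r\le C_{d,p,r}\left(\frac{I^r}{n^{r/2}}+\frac{\|X\|_{rp}^{rp}}{n^{r-1}}\right).
$$
In Section 5.3 of \cite{DM} this is proved for $p>d(r-1)/r$. For $d/2<p\le d(r-1)/r$, the bound given there has $n^{\gamma-rp/d}$, with $\gamma>0$, in place of $n^{1-r}$.
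\end{Remark}

\section{Proofs}\label{sec:proofs}

The proofs use two preliminary tools: a bound on the Laplace transform for bounded variables, and a truncation lemma. We shall need the following elementary fact. For $\varepsilon\in(0,1)$ there is $A_0=A_0(p,\varepsilon)$ such that
\begin{equation}\label{elem}
\big||x+y|^p-|x|^p\big|\le\varepsilon|x|^p+A_0|y|^p\qquad\text{for all }x,y\in\B\,.
\end{equation}

Let $\lambda$ be a probability measure with bounded support. For ${\bf x}\in\B^n$ and $z\in\B$, let ${\bf x}^{i,z}$ be ${\bf x}$ with its $i$th coordinate replaced by $z$, and define
$$
F({\bf x})=\T\Big(\sum_{i=1}^n\delta_{x_i},n\lambda\Big)\,,\qquad \Delta_i({\bf x},z)=\big(F({\bf x}^{i,z})-F({\bf x})\big)_+\,.
$$
An optimal coupling for $F({\bf x})$ can be written $\sum_i\delta_{x_i}\otimes\kappa_i$, with probability measures $\kappa_i$. The same $\kappa_i$'s give a coupling for $F({\bf x}^{i,z})$. Therefore
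\begin{equation}\label{cells}
\sum_{i=1}^n\kappa_i=n\lambda\,,\quad \sum_{i=1}^n\int c(x_i,y)\,\kappa_i(dy)=F({\bf x})\,,\quad \Delta_i({\bf x},z)\le\int\big(c(z,y)-c(x_i,y)\big)_+\kappa_i(dy)\,.
\end{equation}
By Jensen's inequality, for any convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{jensen}
\sum_{i=1}^n\varphi(\Delta_i({\bf x},z))\le n\int\varphi(c(z,y))\,\lambda(dy)\,.
\end{equation}
For $\varphi(a)=a^2$ this is essentially the argument of \cite{dBL,dBGL}. The right-hand side does not depend on ${\bf x}$, which allows us to use the entropy method. The next lemma is an adaptation of arguments found in \cite{Ma} and in Chapter 6 of \cite{BLM}. Set $\psi(a)=\int_0^ase^s\,ds=ae^a-e^a+1$. On $[0,\infty)$, $\psi$ is convex and nondecreasing, and $a^2/2\le\psi(a)\le e^aa^2/2$.

\begin{Lemma}\label{laplace}
Let $Y,Y',Y_1,\dots,Y_n$ be i.i.d.\ with law $\lambda$, and ${\bf Y}=(Y_1,\dots,Y_n)$. Write $F=F({\bf Y})$, $\Delta_i=\Delta_i({\bf Y},Y)$, $\zeta=c(Y,Y')$ and $\Lambda(t)=\log\E (e^{t(F-\E (F))})$. For all $t\in\R$,
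\begin{align}
t\Lambda'(t)-\Lambda(t)&\le\sum_{i=1}^n\frac{\E\big(e^{tF}\psi(|t|\Delta_i)\big)}{\E(e^{tF})}\,,\label{herbst}\\
\Lambda(t)&\le n\,\E\big(e^{|t|\zeta}-1-|t|\zeta\big)\,.\label{poisson}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Phi$ take its values in a compact subset of $(0,\infty)$, let $\Phi'$ be an independent copy, and let $\Ent(\Phi)=\E(\Phi\log\Phi)-\E(\Phi)\log\E(\Phi)$. The function $s\mapsto\Ent(\Phi\wedge s)$ is Lipschitz and vanishes for small $s$. For almost every $s$, its derivative is
$$
\P(\Phi>s)\log\frac{s}{\E(\Phi\wedge s)}\le\P(\Phi'>s)\,\E\big(\log_+(s/\Phi)\big)\,,
$$
by Jensen's inequality. Integrating in $s$, we get
\begin{equation}\label{entsym}
\Ent(\Phi)\le\E\Big(\big(\Phi'\log(\Phi'/\Phi)-\Phi'+\Phi\big)\one_{\Phi<\Phi'}\Big)\,.
\end{equation}
Apply this conditionally on $(Y_j)_{j\ne i}$, with $\Phi=e^{tF}$ and $\Phi'=e^{tF({\bf Y}^{i,Y})}$. If $t>0$, the integrand in \eqref{entsym} equals $e^{tF}\psi(t\Delta_i)$. If $t<0$, we first exchange $\Phi$ and $\Phi'$. The integrand becomes $e^{tF}(a-1+e^{-a})$ with $a=|t|\Delta_i$, and $a-1+e^{-a}\le a^2/2\le\psi(a)$. Now $\Ent(e^{tF})$ is at most the sum of the expected conditional entropies (\cite{BLM}, Theorem 4.10), and $\Ent(e^{tF})=(t\Lambda'(t)-\Lambda(t))\E(e^{tF})$. This proves \eqref{herbst}.

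By \eqref{jensen}, the right-hand side of \eqref{herbst} is at most $n\E(\psi(|t|\zeta))$. So, for $t>0$, the derivative of $\Lambda(\pm t)/t$ is at most that of $n\E(e^{t\zeta}-1-t\zeta)/t$. Both functions tend to $0$ at $0$, and \eqref{poisson} follows.
\end{proof}

For $M>0$, let $\tau(y)=y\one_{|y|^p\le M}$. Let $T_n^M$ and $S_n^M$ be defined as $T_n$ and $S_n$, from the variables $\tau(X_i)$ and their common law $\lambda$. Set
$$
N=\sum_{i=1}^n\one_{\xi_i>M}\,,\qquad U=\sum_{i=1}^n\xi_i\one_{\xi_i>M}\,,\qquad V=4^pn\,\E(\xi^2\one_{\xi\le M})\,.
$$
Here $\zeta\le2^pM$ and $n\E(\zeta^2)\le V$. Letting $t\to0$ in \eqref{poisson} bounds the variance. The Chernoff bound at $t=(2^pM)^{-1}\log(1+2^pMy/V)$, as in Bennett's inequality, bounds the tails. We get, for $y>0$,
\begin{equation}\label{bennett}
\Var(S_n^M)\le V\,,\qquad \P(|S_n^M|>y)\le2\Big(\frac{eV}{2^pMy}\Big)^{y/(2^pM)}.
\end{equation}
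Let $S_n^{M,i}$ be obtained from $S_n^M$ by replacing $X_i$ with $X$. It has the law of $S_n^M$, it is independent of $X_i$, and
\begin{equation}\label{replace}
|S_n^{M,i}-S_n^M|\le2^pM\,.
\end{equation}

\begin{Lemma}\label{trunc}
We have $\E|T_n-T_n^M|\ll\E(U)$. For $\varepsilon\in(0,1)$, there is $A=A(p,\varepsilon)\ge2^p$ such that
\begin{equation}\label{dec}
|S_n-S_n^M-U|\le\varepsilon U+A\big(MN+\E(U)\big)\,.
\end{equation}
\end{Lemma}

\begin{proof}
Let $u(y)=|y|^p\one_{|y|^p>M}$ and $A_1=A_0+2^p$. We claim that, for all $x,y$,
$$
|c(x,y)-c(\tau x,\tau y)-u(x)|\le\varepsilon u(x)+A_1\big(M\one_{|x|^p>M}+u(y)\big)\,.
$$
If $|x|^p\le M$ and $|y|^p\le M$, the left-hand side is $0$. If $|x|^p\le M<|y|^p$, both costs lie in $[0,2^pu(y)]$. If $|x|^p>M$, use \eqref{elem} and $c(\tau x,\tau y)\le|y|^p\le M+u(y)$. This proves the claim.

By disintegration, $T_n^M$ is the infimum of $\int c(\tau x,\tau y)\,d\pi$ over the couplings $\pi$ of $n\mu_n$ and $n\mu$. Integrating the claim against these couplings gives
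$$
|T_n-T_n^M-U|\le\varepsilon U+A_1\big(MN+\E(U)\big)\,.
$$
Since $MN\le U$, it follows that $\E|T_n-T_n^M|\le2(1+A_1)\E(U)$. Both assertions follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Write $w=w_n(x)$. Take $\varepsilon=\eta/8$, $A$ as in Lemma \ref{trunc}, $\delta=\varepsilon/(kA)$ and $M=\delta x$. We may assume that $w\le\varepsilon\delta/A$, since otherwise all the inequalities are trivial for $C$ large enough. By the definition of $w$,
$$
nG(M)\le w/\delta^2\,,\qquad \E(U)\le xw/\delta\le\varepsilon x/A\,,\qquad V\le4^px^2w\,.
$$
Since $\varepsilon x/(2^pM)\ge k$, we deduce from \eqref{bennett} and from a union bound that
\begin{equation}\label{rare}
\P(|S_n^M|>\varepsilon x)\ll w^k\,,\qquad \P(N\ge j)\le(nG(M))^j\ll w^j\quad(1\le j\le k)\,.
\end{equation}
Moreover, by \eqref{dec},
\begin{equation}\label{dec2}
|S_n-S_n^M-U|\le\varepsilon U+2\varepsilon x\qquad\text{on }\{N<k\}\,.
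\end{equation}

\noindent$\bullet$ Upper bounds. Suppose that $|S_n^M|\le\varepsilon x$. If $N\le1$ and $\max_i\xi_i\le(1-\eta)x$, then \eqref{dec2} gives $|S_n|\le(1+\varepsilon)(1-\eta)x+3\varepsilon x\le x$. If $N<k$, it gives $S_n\ge-3\varepsilon x$. If $N=0$, it gives $|S_n|\le3\varepsilon x$. In view of \eqref{rare}, these three facts prove \eqref{up} and the two inequalities in \eqref{powerk}.

\smallskip
\noindent$\bullet$ Lower bound. The events
$$
\Omega_i=\{\xi_i>(1+\eta)x\}\cap\big\{\xi_j\le M\text{ for all }j\ne i\,,\ |S_n^{M,i}|\le\varepsilon x\big\}\,,\qquad 1\le i\le n\,,
$$
are disjoint. On $\Omega_i$ we have $N=1$ and $U=\xi_i$, and $|S_n^M|\le2\varepsilon x$ by \eqref{replace}. Hence \eqref{dec2} gives $S_n\ge(1-\varepsilon)(1+\eta)x-4\varepsilon x>x$. By independence and \eqref{rare}, $\P(\Omega_i)\ge(1-Cw)G((1+\eta)x)$. Summing over $i$ proves \eqref{low}. \qed

\subsection{Proof of Theorem \ref{FN}}

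We first show that, for small $t$, the variance factor in \eqref{poisson} can be brought down to $\sigma^2$.

\begin{Lemma}\label{sharp}
Assume that $\E(\xi^2)<\infty$, and let $v_0>\sigma^2$. There is $\theta>0$ such that, for $n\ge1/\theta$ and $M\ge1/\theta$,
\begin{equation}\label{subg}
\log\E\big(e^{tS_n^M}\big)\le nv_0t^2/2\qquad\text{whenever }|t|M\le\theta\,.
\end{equation}
\end{Lemma}

\begin{proof}
We use Lemma \ref{laplace} with $Y_i=\tau(X_i)$ and $Y=\tau(X)$. Let $b=2^p|t|M$, and let $\E_t$ be the expectation under the probability with density proportional to $e^{tT_n^M}$. Under this probability the $X_i$'s, $i \leq n$, are exchangeable, and $X$ is independent of them with law $\mu$. By \eqref{herbst},
$$
t\Lambda'(t)-\Lambda(t)\le\frac{nt^2}{2}\,e^b\,\E_t(\Delta_1^2)\,.
$$
We shall prove that
\begin{equation}\label{goal}
\limsup\E_t(\Delta_1^2)\le\sigma^2\qquad\text{as } n\to\infty\,,\ M\to\infty\,,\ b\to0\ \text{ jointly.}
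\end{equation}
For $\theta$ small enough, this gives $t\Lambda'(t)-\Lambda(t)\le nv_0t^2/2$ in the whole range of the lemma, and \eqref{subg} follows by integration as before.

\smallskip
\noindent{\it Step 1.} Fix $\ell>0$. For a Borel function $h:\B\to\R$, let
\begin{align*}
I(h)&=\iint\big(h(z)-h(z')-c(z,z')\big)_+\,\mu(dz)\mu(dz')\,,\\
J(h)&=\iint\big((h(z)-h(z'))_+\wedge\ell\big)^2\,\mu(dz)\mu(dz')\,.
\end{align*}
We claim that $I(h_k)\to0$ implies $\limsup_k J(h_k)\le\sigma^2$. Passing to a subsequence, we may assume that $J(h_k)$ converges to this upper limit, and that
\begin{equation}\label{ae}
\limsup_{k\to\infty}|h_k(z)-h_k(z')|\le c(z,z')
\end{equation}
for $\mu\otimes\mu$-almost all $(z,z')$. By Fubini's theorem, a typical i.i.d.\ sequence $(z_j)$ with law $\mu$ is dense in the support of $\mu$, and is such that \eqref{ae} holds for all the pairs $(z_i,z_j)$, and for the pairs $(z,z_j)$ for almost all $z$. Fix such a sequence. By diagonal extraction, we may assume that $h_k(z_j)-h_k(z_1)$ has a limit $f(z_j)$ for each $j$. Since $|f(z_i)-f(z_j)|\le c(z_i,z_j)$, $f$ extends by continuity to an element of $\mathcal F$. For almost all $z$,
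$$
\limsup_{k\to\infty}|h_k(z)-h_k(z_1)-f(z)|\le2\inf_jc(z,z_j)=0\,.
$$
By dominated convergence, $J(h_k)\to J(f)\le\Var(f(X))\le\sigma^2$, as claimed. Since $J\le\ell^2$, it follows that for each $\gamma>0$ there is $C_\gamma$, depending also on $\ell,p,\mu$, such that
\begin{equation}\label{JI}
J(h)\le\sigma^2+\gamma+C_\gamma I(h)\qquad\text{for all }h\,.
\end{equation}

\noindent{\it Step 2.} From now on, limits are taken as in \eqref{goal}; in particular $t\to0$. We have $\E_t(T_n^M)=\E(T_n^M)+\Lambda'(t)$, and $\E(T_n^M)=o(n)$ by Lemma \ref{trunc}. The function $\Lambda$ is convex and nonnegative, and $\Lambda(0)=0$. So $\Lambda'(t)\le0$ if $t\le0$, while for $t>0$, \eqref{poisson} gives $\Lambda'(t)\le\Lambda(2t)/t\le2te^{2b}V=o(n)$. Thus $\E_t(T_n^M)=o(n)$.

By \eqref{elem}, $c(z,y)\le(1+\varepsilon)c(z,x_i)+A_0c(x_i,y)$. Hence, by \eqref{cells} and exchangeability,
\begin{equation}\label{near}
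\E_t\Big(\big(\Delta_1-(1+\varepsilon)c(Y,Y_1)\big)_+\Big)\le A_0\,\E_t(T_n^M)/n\longrightarrow0\,.
\end{equation}
Consider the random function $h(z)=F(\tau z,Y_2,\dots,Y_n)$, so that $\Delta_1=(h(X)-h(X_1))_+$. The oscillation of $h$ is at most $2^pM$. Therefore, under $\E_t$, the conditional law of $X_1$ given $X_2,\dots,X_n$ has a density with respect to $\mu$ which lies in $[e^{-b},e^b]$. Consequently
$$
e^{-b}\,\E_t(I(h))\le\E_t\Big(\big(\Delta_1-(1+\varepsilon)c(Y,Y_1)\big)_+\Big)+e^b\,\E\big|(1+\varepsilon)c(Y,Y_1)-c(X,X_1)\big|\,.
$$
The last term tends to $\varepsilon\E(c(X,X_1))$. Using \eqref{near} and letting $\varepsilon\to0$, we get $\E_t(I(h))\to0$. By the bound on the conditional density and \eqref{JI},
$$
\limsup\E_t\big((\Delta_1\wedge\ell)^2\big)\le\limsup e^b\,\E_t(J(h))\le\sigma^2\,.
$$

\noindent{\it Step 3.} By \eqref{jensen} with $\varphi(a)=(a-\ell)_+^2$,
$$
\E_t\big((\Delta_1-\ell)_+^2\big)\le\E\big((\zeta-\ell)_+^2\big)\le\E\big((2^p(\xi_1+\xi_2)-\ell)_+^2\big)\,.
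$$
This bound does not depend on $n,M,t$, and tends to $0$ as $\ell\to\infty$. Minkowski's inequality now gives \eqref{goal}.
\end{proof}

We prove the two assertions of the theorem together. If $v=4^{p+1}\E(\xi^2)$, take $v_0=v/2$ and $\theta=2^{-p}\log2$. By \eqref{poisson}, \eqref{subg} then holds for all $n$ and $M$, and the constants below depend only on $p,r,\eta$. For a general $v>\sigma^2$, take $v_0\in(\sigma^2,v)$ and $\theta$ as in Lemma \ref{sharp}, and let the constants depend also on $\mu$ and $v$. In this second case we may assume that $n\ge1/\theta$: for smaller $n$ we use the first case, whose Gaussian term is then $O(x^{-2r})$.

Choose $\varepsilon\in(0,\eta/8]$ such that $(1-5\varepsilon)^2v\ge v_0$. Let $K=\|X\|_{rp,w}^{rp}$ and $q=nK/x^r$. We may assume that $q\le q_0$ for a small constant $q_0$. Set
$$
M=\frac{\theta\varepsilon x}{4\log(1/q)}\,.
$$
Since $G(t)\le Kt^{-r}$, we have $nG(M)\ll q\log^r(1/q)$ and $\E(U)\ll xq\log^{r-1}(1/q)$. For $q_0$ small enough, it follows that
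$$
\P(N\ge3)\le(nG(M))^3\le q^2\qquad\text{and}\qquad 2^pM\le A\big(2M+\E(U)\big)\le\varepsilon x\,.
$$
In the second case we can also ensure that $M\ge1/\theta$, because $x\ge(K/q)^{1/r}$. By \eqref{subg} with $|t|=\min\{y/(nv_0),\theta/M\}$, we get, for $y\ge\varepsilon x$,
\begin{equation}\label{bern}
\P(|S_n^M|>y)\le2e^{-y^2/(2nv_0)}+2e^{-\theta y/(2M)}\le2e^{-y^2/(2nv_0)}+2q^2\,.
\end{equation}

The probability that two of the $\xi_i$'s exceed $\varepsilon x$ is at most $(nG(\varepsilon x))^2\ll w_n(x)\,nG(\varepsilon x)$. Outside this event and the event $\{N\ge3\}$, we have $U\le\xi^*+\varepsilon x$, where $\xi^*=\max_i\xi_i$. Then \eqref{dec} gives
$$
|S_n|\le|S_n^M|+(1+\varepsilon)\xi^*+3\varepsilon x\,.
$$
So, if $|S_n|>x$, one of the following three events occurs.
\begin{itemize}
\item $\xi^*>(1-\eta)x$. The probability is at most $nG((1-\eta)x)$.
\item $\xi^*\le\varepsilon x$ and $|S_n^M|>(1-5\varepsilon)x$. By \eqref{bern}, the probability is at most $2e^{-x^2/(2nv)}+2q^2$.
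\item $\varepsilon x<\xi^*\le(1-\eta)x$ and $|S_n^M|>(\eta-4\varepsilon)x\ge2\varepsilon x$. By \eqref{replace} and \eqref{bennett}, the probability is at most
$$
\sum_{i=1}^n\P\big(\xi_i>\varepsilon x,\ |S_n^{M,i}|>\varepsilon x\big)\le nG(\varepsilon x)\frac{V}{\varepsilon^2x^2}\ll w_n(x)\,nG(\varepsilon x)\,.
$$
\end{itemize}
Adding these bounds completes the proof. \qed

\subsection{Proofs of Corollaries \ref{weak}, \ref{moderate}, \ref{precise} and \ref{moments}}

\noindent$\bullet$ Corollary \ref{weak}. Since $nG(x/2)\le4w_n(x)$, inequality \eqref{up} implies
\begin{equation}\label{simple}
\P(|S_n|>x)\ll w_n(x)\,.
\end{equation}
For $r\in(1,2)$ we have $w_n(x)\ll n\|X\|_{rp,w}^{rp}/x^r$. It remains to replace $x$ by $nx$.

\smallskip
\noindent$\bullet$ Corollary \ref{moderate}. The quantity $w_n(xn^\alpha)$ is $O(n^{1-\alpha r})$ if $r<2$, $O(n^{1-2\alpha}\log n)$ if $r=2$, and $O(n^{1-2\alpha})$ if $r>2$. We use \eqref{low}, together with \eqref{up} if $r\le2$ and Theorem \ref{FN} if $r>2$. This gives
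$$
nG((1+\eta)xn^\alpha)-o(n^{1-\alpha r})\le\P(S_n>xn^\alpha)\le nG((1-\eta)xn^\alpha)+o(n^{1-\alpha r})\,.
$$
As $G$ is monotone, the upper and lower limits of $t^rG(t)$ can be computed along any sequence $t_n=sn^\alpha$ with $s>0$. Letting $\eta\to0$ proves the two identities. Their right-hand sides are continuous in $x$, so a centering term of order $o(n^\alpha)$ has no effect.

\smallskip
\noindent$\bullet$ Corollary \ref{precise}. If $r\in(1,2)$, Karamata's theorem gives $w_n(x)\ll nG(x)$ for large $x$. The result follows from \eqref{up} and \eqref{low} by letting $\eta\to0$.

Let now $r>2$. Then $w_n(x)\to0$ uniformly for $x\ge x_n$, and \eqref{low} gives the lower bound. For the upper bound, choose $v>\sigma^2$ and $\varepsilon>0$ such that $t^2>v(r+\varepsilon-2)$ and $r-3\varepsilon>2$. We apply Theorem \ref{FN} with $r-\varepsilon$ in place of $r$, and divide by $nG(x)$, which is at least $nx^{-r-\varepsilon}$ for large $x$. The third term is then $O(w_n(x))$ and the fourth is $O(nx^{-(r-3\varepsilon)})$. Both tend to $0$ uniformly for $x\ge x_n$. For large $n$, the function $x^{r+\varepsilon}e^{-x^2/(2nv)}$ decreases on $[x_n,\infty)$. So the second term is at most $2x_n^{r+\varepsilon}n^{-1-t^2/(2v)}$, which tends to $0$. We conclude by letting $\eta\to0$.

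The last assertion follows from \eqref{MDlow}, because $nG(t\sqrt{n\log n})=n^{-(r-2)/2+o(1)}$.

\smallskip
\noindent$\bullet$ Corollary \ref{moments}. We have $\E(|S_n|^r)=r\int_0^\infty x^{r-1}\P(|S_n|>x)\,dx$. If $r\in(1,2)$, we use \eqref{simple} and the bound $\int_0^\infty x^{r-1}w_n(x)\,dx\ll n\E(\xi^r)$. If $r\ge2$, we use \eqref{powerk} with $2k>r$, which gives
$$
\P(|S_n|>x)\ll nG(x/C)+\min\big\{1,(n\E(\xi^2)/x^2)^k\big\}\,.
$$
Integrating, we get $\E(|S_n|^r)\ll n\E(\xi^r)+(n\E(\xi^2))^{r/2}$. \qed

\subsection{Proof of Theorem \ref{limit}}

Let $B_s$ be the closed ball of radius $s$ centered at $0$. The next lemma says that the cost of moving one point is almost insensitive to the way the two measures are distributed inside a small ball. The bound does not depend on $n$, although the ball may contain almost all the mass. The proof uses the stability of the dual constraints under minimum and maximum, a classical idea for assignment problems (see Shapley and Shubik \cite{SS}).

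\begin{Lemma}\label{local}
Let $0<\varepsilon<R$ and $L=p(2R)^{p-1}$. Let $\ma,\tilde\ma$ be measures of mass $n-1$ and $\mb,\tilde\mb$ be measures of mass $n$, all carried by $B_R$. Assume that $\ma=\tilde\ma$ and $\mb=\tilde\mb$ outside $B_\varepsilon$, and that $\ma(B_\varepsilon)+\mb(B_\varepsilon)>n$. Then the function
$$
D(z)=\T(\ma+\delta_z,\mb)-\T(\tilde\ma+\delta_z,\tilde\mb)
$$
satisfies $|D(z)-D(0)|\le12L\varepsilon$ for all $z\in B_R$.
\end{Lemma}

\begin{proof}
Note that $\tilde\ma(B_\varepsilon)=\ma(B_\varepsilon)$ and $\tilde\mb(B_\varepsilon)=\mb(B_\varepsilon)$, so that the assumptions are symmetric in the two pairs. On $B_R$, the cost $c$ is bounded and $L$-Lipschitz in each variable. Call a pair $(f,g)$ admissible if $f(x)-g(y)\le c(x,y)$ on $B_R\times B_R$. By Kantorovich duality (\cite{V}, Theorem 5.10), $\T(\ma+\delta_z,\mb)$ is the maximum of $\int f\,d(\ma+\delta_z)-\int g\,d\mb$ over admissible pairs. The maximum is attained by a pair $(f,g)$ of $c$-conjugate, hence $L$-Lipschitz, functions. Moreover $f(x)-g(y)=c(x,y)$ almost everywhere for an optimal coupling.

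Since $\ma(B_\varepsilon)+\mb(B_\varepsilon)>n$, this coupling charges $B_\varepsilon\times B_\varepsilon$. So there are $x_0,y_0\in B_\varepsilon$ such that $f(x_0)-g(y_0)=c(x_0,y_0)\in[0,2L\varepsilon]$. Hence all the values of $f$ and $g$ on $B_\varepsilon$ lie in one interval of length $\gamma=6L\varepsilon$. Adding the same constant to $f$ and $g$, we may assume that this interval is $[0,\gamma]$. In the same way, choose an optimal pair $(\tilde f,\tilde g)$ for $\T(\tilde\ma+\delta_0,\tilde\mb)$ whose values on $B_\varepsilon$ lie in $[\gamma,2\gamma]$.

The pairs $(f\wedge\tilde f,g\wedge\tilde g)$ and $(f\vee\tilde f,g\vee\tilde g)$ are admissible. On $B_\varepsilon$ we have $f\le\tilde f$, and outside $B_\varepsilon$ we have $\ma=\tilde\ma$. Therefore
$$
\int f\wedge\tilde f\,d\ma+\int f\vee\tilde f\,d\tilde\ma=\int f\,d\ma+\int\tilde f\,d\tilde\ma\,,
$$
and the same identity holds for $g,\tilde g,\mb,\tilde\mb$. We use the first pair to bound $\T(\ma+\delta_0,\mb)$ from below, and the second to bound $\T(\tilde\ma+\delta_z,\tilde\mb)$ from below. We obtain
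\begin{align*}
\T(\ma+\delta_0,\mb)+\T(\tilde\ma+\delta_z,\tilde\mb)&\ge\int f\,d\ma-\int g\,d\mb+\int\tilde f\,d\tilde\ma-\int\tilde g\,d\tilde\mb+f(0)+f(z)\\
&=\T(\ma+\delta_z,\mb)+\T(\tilde\ma+\delta_0,\tilde\mb)+f(0)-\tilde f(0)\,.
\end{align*}
Thus $D(z)-D(0)\le2\gamma$. Exchanging $(\ma,\mb)$ and $(\tilde\ma,\tilde\mb)$ gives $D(0)-D(z)\le2\gamma$.
\end{proof}

Let $\nu_n$ be $n$ times the law of $X/b_n$. Under (RV), $\nu_n(|y|>s)\to s^{-rp}$ for all $s>0$, so that $G$ is regularly varying with index $-r$. By Karamata's theorem,
\begin{equation}\label{karamata}
\int_{|y|>s}|y|^p\,d\nu_n\longrightarrow\frac{r}{r-1}\,s^{p(1-r)}\,,\qquad \int_{|y|\le s}|y|^{2p}\,d\nu_n\longrightarrow\frac{r}{2-r}\,s^{p(2-r)}\,.
\end{equation}
For $0\le\varepsilon<R\le\infty$, let $\tau_{\varepsilon,R}(y)=y\one_{\varepsilon<|y|\le R}$ and
$$
F_n^{\varepsilon,R}=\T\Big(\sum_{i=1}^n\delta_{\tau_{\varepsilon,R}(X_i/b_n)}\,,\ \nu_n\circ\tau_{\varepsilon,R}^{-1}\Big)\,,\qquad \bar F_n^{\varepsilon,R}=F_n^{\varepsilon,R}-\E(F_n^{\varepsilon,R})\,.
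$$
With these notations, $S_n/b_n^p=\bar F_n^{0,\infty}$.

\medskip
\noindent{\it Step 1: the small observations.} We prove that, for fixed $R<\infty$,
\begin{equation}\label{varsmall}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Var\big(F_n^{0,R}-F_n^{\varepsilon,R}\big)=0\,.
\end{equation}
Let $0<\varepsilon<\delta<\rho<R$, $Y_i=\tau_{0,R}(X_i/b_n)$ and $Y=\tau_{0,R}(X/b_n)$, and let $\lambda$ be the law of $Y$. Write $F=F_n^{0,R}$ and $\tilde F=F_n^{\varepsilon,R}$. Let $F'$ and $\tilde F'$ be obtained by replacing $X_1$ with $X$, and let $\Theta=(F'-\tilde F')-(F-\tilde F)$. The Efron--Stein inequality (\cite{BLM}, Theorem 3.1) reads $\Var(F-\tilde F)\le n\E(\Theta^2)/2$. We split this expectation according to the event $\mathcal A=\{|Y_1|\le\delta,\,|Y|\le\delta\}$.

If $x,z\in B_\delta$ and $y\in B_R$, then
$$
\big(c(z,y)-c(x,y)\big)_+^2\le4^p\big(|z|^{2p}+|y|^{2p}\big)\one_{|y|\le\rho}+4L^2\delta^2\one_{|y|>\rho}\,.
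$$
The event $\mathcal A$ is symmetric in $(Y_1,Y)$. Hence, by \eqref{cells} and Jensen's inequality,
\begin{align*}
\frac n2\,\E\big((F'-F)^2\one_{\mathcal A}\big)&=\E\Big(\sum_{i=1}^n\Delta_i({\bf Y},Y)^2\one_{|Y_i|\le\delta,\,|Y|\le\delta}\Big)\\
&\le2\cdot4^p\int_{|y|\le\rho}|y|^{2p}\,d\nu_n+4L^2\delta^2\nu_n(|y|>\rho)\,.
\end{align*}
Since $\tau_{\varepsilon,R}(y)$ is either $y$ or $0$, the same bound holds with $\tilde F$ in place of $F$. By \eqref{karamata},
\begin{equation}\label{onA}
\limsup_{n\to\infty}n\E(\Theta^2\one_{\mathcal A})\ll\rho^{p(2-r)}+L^2\delta^2\rho^{-rp}\,.
\end{equation}

On $\mathcal A^c$ we use Lemma \ref{local}, with $\ma=\sum_{i=2}^n\delta_{Y_i}$, $\mb=n\lambda$, and $\tilde\ma,\tilde\mb$ their images by $\tau_{\varepsilon,R}$. The event $\Omega=\{\ma(B_\varepsilon)+\mb(B_\varepsilon)>n\}$ is independent of $\mathcal A$. Its probability tends to $1$, because $\E(\ma(B_\varepsilon^c))$ and $\mb(B_\varepsilon^c)$ are bounded in $n$. As $|\tau_{\varepsilon,R}(Y_1)-Y_1|\le\varepsilon$, we have $|F-\tilde F-D(Y_1)|\le L\varepsilon$, and similarly $|F'-\tilde F'-D(Y)|\le L\varepsilon$. So $|\Theta|\le26L\varepsilon$ on $\Omega$. In any case, $|\Theta|\le2(2R)^p$. Since $n\P(\mathcal A^c)\le2\nu_n(|y|>\delta)$, we get
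\begin{equation}\label{offA}
\limsup_{n\to\infty}n\E(\Theta^2\one_{\mathcal A^c})\ll L^2\varepsilon^2\delta^{-rp}\,.
\end{equation}
Adding \eqref{onA} and \eqref{offA}, and letting $\varepsilon\to0$, then $\delta\to0$, then $\rho\to0$, we obtain \eqref{varsmall}.

\medskip
\noindent{\it Step 2: the very large observations.} We apply Lemma \ref{trunc} to the variables $\tau_{\varepsilon,\infty}(X_i/b_n)$, with $M=R^p$. Uniformly for $\varepsilon\in[0,R)$,
$$
\E\big|F_n^{\varepsilon,\infty}-F_n^{\varepsilon,R}\big|\ll\int_{|y|>R}|y|^p\,d\nu_n\,.
$$
Combining this with \eqref{karamata} and \eqref{varsmall}, and letting $R\to\infty$, we find that
\begin{equation}\label{omega}
\omega(\varepsilon):=\limsup_{n\to\infty}\E\big|S_n/b_n^p-\bar F_n^{\varepsilon,\infty}\big|\longrightarrow0\qquad\text{as }\varepsilon\to0\,.
\end{equation}

\noindent{\it Step 3: the Poisson limit.} We show that, for $0<\varepsilon'<\varepsilon$,
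\begin{equation}\label{joint}
\big(\bar F_n^{\varepsilon,\infty},\bar F_n^{\varepsilon',\infty}\big)\longrightarrow(Z_\varepsilon,Z_{\varepsilon'})\quad\text{in distribution.}
\end{equation}
Let $\ma,\mb$ be finite measures on $\B\setminus\{0\}$ with finite moments of order $p$. For every $m\ge\ma(\B)+\mb(\B)$,
\begin{equation}\label{pad}
\T_0(\ma,\mb)=\T\big(\ma+(m-\ma(\B))\delta_0\,,\ \mb+(m-\mb(\B))\delta_0\big)\,,
\end{equation}
because any coupling of the two measures on the right gives a mass at least $m-\ma(\B)-\mb(\B)$ to $(0,0)$. Recall that $W_p$ metrizes weak convergence together with convergence of the moments of order $p$ (\cite{V}, Theorem 6.9). By \eqref{pad} with a fixed large $m$, $\T_0$ is continuous for this convergence.

Let $\Pi_n^\varepsilon$ and $\nu_n^\varepsilon$ be the restrictions of $\sum_{i=1}^n\delta_{X_i/b_n}$ and $\nu_n$ to $\{|y|>\varepsilon\}$. The measure $\nu$ does not charge the spheres centered at $0$, so $\nu_n^\varepsilon\to\nu^\varepsilon$ weakly. The moments of order $p$ converge by \eqref{karamata}. The number of points of $\Pi_n^{\varepsilon'}$ is binomial and, given this number, the points are i.i.d.\ with law proportional to $\nu_n^{\varepsilon'}$. By Skorokhod's representation, we may thus assume that, almost surely, this number is eventually equal to the number of points of $\Pi^{\varepsilon'}$, and that the points converge to those of $\Pi^{\varepsilon'}$. Almost surely, none of the latter has norm $\varepsilon$. By \eqref{pad} with $m=n$, we have $F_n^{\varepsilon,\infty}=\T_0(\Pi_n^\varepsilon,\nu_n^\varepsilon)$ for large $n$, and this converges to $\T_0(\Pi^\varepsilon,\nu^\varepsilon)$. The same holds for $\varepsilon'$.

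To get \eqref{joint}, we still need the convergence of the means. We have
$$
F_n^{\varepsilon,\infty}\le2^p\int|y|^p\,d(\Pi_n^\varepsilon+\nu_n^\varepsilon)\,.
$$
The part of this integral over $B_R$ is bounded in ${\mathbb L}^2$. By \eqref{karamata}, the mean of the remaining part has a limit which tends to $0$ as $R\to\infty$. So the sequence $(F_n^{\varepsilon,\infty})_n$ is uniformly integrable, and \eqref{joint} follows.

\medskip
\noindent{\it Step 4: conclusion.} By \eqref{joint} and Fatou's lemma, $\E|Z_\varepsilon-Z_{\varepsilon'}|\le\omega(\varepsilon)+\omega(\varepsilon')$. Hence $Z_\varepsilon$ has a limit $Z$ in ${\mathbb L}^1$. For a bounded $1$-Lipschitz function $\phi$,
$$
\limsup_{n\to\infty}\big|\E(\phi(S_n/b_n^p))-\E(\phi(Z))\big|\le\omega(\varepsilon)+\E|Z_\varepsilon-Z|\,,
$$
and the right-hand side tends to $0$ with $\varepsilon$. This proves the convergence in distribution.

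Finally, for $t>0$, we have $nG(tb_n^p)\to t^{-r}$ and, by \eqref{karamata}, $\lim_nw_n(tb_n^p)\ll t^{-r}$. If $t$ and $-t$ are not atoms of $Z$, Theorem \ref{main} gives in the limit
$$
\frac{1-Ct^{-r}}{(1+\eta)^r}\le t^r\,\P(Z>t)\le\frac1{(1-\eta)^r}+Ct^{-r}\qquad\text{and}\qquad\P(Z<-t)\le Ct^{-rk}\,,
$$
with $C$ depending only on $p,r,\eta,k$. These bounds extend to all $t>0$ by right continuity. Letting $t\to\infty$ and then $\eta\to0$ proves the assertions on the tails. \qed

\end{document}
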